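# Exact STERGMs for Dyad-Dependent Models at Time Steps Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable temporal exponential-family random graph models (STERGMs) are often built to have a given exponential-family random graph model (ERGM) as their equilibrium, together with given geometric edge durations. Klumb et al. (2021) proved that, on a fixed node set, the edges dissolution approximation (EDA) achieves this for dyad-dependent models in the limit of a vanishing time step. We replace that limit by an exact solution at a positive time step. We obtain the equilibrium in closed form and show that at most one STERGM is exact; it differs from the EDA by one offset term. It exists for arbitrary terms once the time step is small enough. Under local dependence we give a sufficient condition that does not involve the size of the network and has the best possible constant. For Markov graphs, the condition is that every node acquires edges at a rate of at most 1/4 per step. At any fixed rate below half of this threshold, a step can be simulated exactly at the expected cost of a constant number of passes through the dyads. We also show that the EDA does not converge uniformly in network size, even for the mean degree. Finally, we show that locality can be dropped if separability is not required.

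## 1 Introduction

Exponential-family random graph models (ERGMs) describe the distribution of a network at a single time through a vector of network statistics. Temporal ERGMs (Hanneke et al., 2010) use the same form for transitions in discrete time. In their separable subclass, the STERGMs (Krivitsky and Handcock, 2014), formation and dissolution act independently within a step. Section 2 gives the definitions we need.

In many applications the data determine only an ERGM $\pi$ and a set of mean edge durations. One then wants a STERGM whose equilibrium is $\pi$ and whose edges dissolve with the corresponding constant hazards. The edges dissolution approximation (EDA) of Carnegie et al. (2015) does this approximately, by adjusting the ERGM coefficients. An exact solution is known for dyad-independent models. For dyad-dependent models, Krivitsky (2012) reported knowing of no algebraic expression even for the equilibrium of a given STERGM.

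The strongest result we know of for the dyad-dependent case is the main theorem of Klumb et al. (2021). On a fixed node set, if the time step is divided by $\lambda$, the equilibrium of the EDA is within $\mathcal O(1/\lambda)$ of $\pi$ and its durations are asymptotically correct. This holds for the original ("old") EDA and for their sparse ("new") version. Their proof uses an auxiliary chain $R$, which meets both targets but is not separable and changes at most one dyad per step. Butts (2023) treats continuous-time processes with ERGM equilibria, including one with constant dissolution rate.

These results leave several gaps. They give no exact STERGM at any positive time step. The constant in the $\mathcal O(1/\lambda)$ is not controlled as the network grows. The chain $R$ needs a time step that shrinks in inverse proportion to the number of edges.

We close these gaps here. In Section 3.1 we derive the unique exact STERGM, prove that it exists under a sharp condition that does not involve network size, and show how to simulate it. Theorem 2 is the main result. In Section 3.2 we compare the EDA with the exact solution, and show that its convergence is not uniform in network size. In Section 3.3 we construct an exact process for models without local dependence. The proofs adapt ideas from the theory of lattice gases and from perfect simulation, which we credit where they are used and in Section 4.3.

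## 2 Materials and Methods

### 2.1 Terminology, Notation, and Conventions

Networks have $n$ nodes and may be directed or undirected. A dyad is *free* if the constraints do not fix its state. We suppress fixed dyads, so a network state is a subset of the set $\mathcal E$ of free dyads. We fix a total order on $\mathcal E$. We write $x+d$ for $x\cup\{d\}$, and $w^A=\prod_{d\in A}w_d$ for any vector $w$ indexed by dyads. Model terms are named as in the `ergm` package.

A state is *valid* if it satisfies the constraints. We assume that subsets of valid states are valid. This is assumption (ii) of Klumb et al. (2021), which they use for their durational results. An ERGM is a distribution $\pi(x)\propto\exp(\theta\cdot g(x))$ on valid states, with arbitrary statistics $g$. We put $\pi=0$ on invalid states. Each free dyad has a durational target $D_d>1$, measured in time steps. Dividing the time step by $\lambda$ multiplies every $D_d$ by $\lambda$.

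As in Klumb et al., STERGMs have cross-sectional statistics. A formation model is thus a weight $f(u)=\exp(\theta^+\cdot g^+(u))$, where we allow the value zero. We require that $f$ vanish on invalid states and that

$$\hat f(x)=\sum_{u\supseteq x}f(u)>0\qquad\text{for all valid }x.$$

In a step from $x$, we draw $u\supseteq x$ with probability $f(u)/\hat f(x)$ and add the *formation set* $F=u\setminus x$. Independently, each $d\in x$ is deleted with probability $1/D_d$. The transition probabilities are

$$T_{xy}=\frac{f(x\cup y)}{\hat f(x)}\cdot\frac{(D-1)^{x\cap y}}{D^x}.\tag{1}$$

Durations under (1) are geometric with the target means. We call the STERGM *exact* if its equilibrium is $\pi$.

For dyad-independent constraints, the EDA is the choice

$$f(u)=\pi(u)/(D-\alpha)^u,\tag{2}$$

with $\alpha=1$ for the old version and $\alpha=0$ for the new. For dyad-dependent constraints, Klumb et al. constrain only $y$, which gives up separability. We constrain $x\cup y$. Separability forces this choice, since all edges of $x$ may survive the step.

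## 3 Results

### 3.1 The Exact Solution in the Dyad-Dependent Case

#### 3.1.1 Notation

For valid $x$, a dyad $d\notin x$, and sets $A,S\subseteq\mathcal E\setminus x$, define

$$a_d(x)=\frac{\pi(x+d)}{\pi(x)D_d},\qquad \rho_x(A)=\frac{\pi(x\cup A)}{\pi(x)D^A},\qquad Z(x,S)=\sum_{A\subseteq S}(-1)^{|A|}\rho_x(A).$$

We abbreviate $Z(x)=Z(x,\mathcal E\setminus x)$. The *formation rate* $a_d(x)$ is the conditional odds of the edge $d$ divided by its duration. The chain $R$ adds $d$ with probability $a_d(x)$ and deletes $d$ with probability $1/D_d$. It is therefore defined only when

$$\sum_{d\notin x}a_d(x)+\sum_{d\in x}\frac1{D_d}\le1\qquad\text{for all valid }x.\tag{3}$$

To describe dependence, we cover $\mathcal E$ by *blocks* $E_1,\dots,E_b$, which may overlap or be empty, and write $E_W=\bigcup_{i\in W}E_i$. The main example is *node blocks*, where $E_i$ consists of the free dyads at node $i$.

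We call $\pi$ **$m$-local** if, whenever $d\notin x$ and $x+d$ is valid, there is a set $W=W(x,d)$ of $m$ block indices such that

- $W$ contains every $i$ with $d\in E_i$, and
- $a_d(x\cup A)=a_d(x)$ whenever $A\subseteq\mathcal E\setminus(x\cup E_W)$ and $x\cup A$ is valid.

The set $W$ may depend on the state. Enlarging it preserves both properties, so a set of at most $m$ indices suffices. The *load* is the largest total formation rate in a block:

$$\kappa=\max_{x\text{ valid}}\ \max_i\sum_{d\in E_i\setminus x}a_d(x).$$

It is proportional to the time step. Finally, with $0^0=1$, we put

$$c=1-\frac1m,\qquad \kappa_m=\frac{c^{m-1}}m=\max_{0\le v\le1}(1-v)v^{m-1},\qquad\beta=\frac{\kappa}{\kappa_m}.$$

Thus $\kappa_1=1$, $\kappa_2=1/4$, and $\kappa_m>1/(em)$.

#### 3.1.2 Overview of Results

**Theorem 1.** *(a) The chain (1) is irreducible, aperiodic and reversible, with equilibrium $\mu(x)\propto D^x\hat f(x)$. Equivalently, $\mu$ is obtained by drawing a network from $\nu(u)\propto f(u)(D+1)^u$ and keeping each edge $d$ independently with probability $D_d/(D_d+1)$.*

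*(b) An exact STERGM exists if and only if $Z(u)\ge0$ for all valid $u$. Its formation weight is then unique up to a constant factor, and on valid states it is*

$$f(u)=\frac{\pi(u)}{D^u}\,Z(u).\tag{4}$$

*Its formation set from $x$ satisfies $P(F\supseteq A)=\rho_x(A)$.*

The exact STERGM is thus the new EDA with the offset $\log Z(u)$ added to the formation model. The difficulty is that $Z(u)$ is an alternating sum of exponentially many terms. Our main result controls its sign.

**Theorem 2.** *If $\pi$ is $m$-local and $\kappa\le\kappa_m$, then an exact STERGM exists.*

*The constant is best possible. For every $m$ and every $\kappa'>\kappa_m$, there is an $m$-local model with dyad-independent constraints and load $\kappa'$ that has no exact STERGM. For $m=2$ it can be taken to be `edges + kstar(2)` with node blocks.*

Three choices of blocks show the scope of the theorem.

1. **A single block.** Every ERGM is 1-local, and (3) implies $\kappa\le1$. So for arbitrary terms, an exact STERGM exists at every sufficiently small time step, including every step at which $R$ is defined.
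2. **One block per dyad.** A dyad-independent ERGM with linear predictors $\eta_d$ is 1-local, and the condition reads $e^{\eta_d}\le D_d$. Here $Z(u)=\prod_{d\notin u}(1-e^{\eta_d}/D_d)$, and (4) gives the known exact formation predictor $\eta_d-\log(D_d-e^{\eta_d})$.
3. **Node blocks.** In a Markov graph (Frank and Strauss, 1986), the conditional odds of an edge depend only on dyads sharing a node with it. These models are 2-local, so it suffices that each node's total formation rate be at most $1/4$, whatever the number of nodes.

The offset never has to be evaluated. By a *scan* we mean computing the rates $a_d(x)$ for one state and one block, and drawing at most one dyad according to them. We assume the sets $W(x,d)$ are available.

**Theorem 3.** *If $\pi$ is $m$-local with $m\ge2$ and $\beta<1/2$, then a step of the exact STERGM can be simulated exactly, from any valid state, using at most $2b/(1-2\beta)$ scans in expectation.*

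#### 3.1.3 Derivation of the Equilibrium and the Exact Solution

We prove Theorem 1. Given a valid $x$, choose $u\supseteq x$ with $f(u)>0$. By (1), the paths $x\to u\to\varnothing$ and $\varnothing\to u\to x$ have positive probability, and $T_{uu}>0$. The chain is therefore irreducible and aperiodic. Moreover,

$$D^x\hat f(x)\,T_{xy}=f(x\cup y)(D-1)^{x\cap y}$$

is symmetric in $x$ and $y$, which is detailed balance for $\mu$. The second description of $\mu$ follows from

$$\sum_{u\supseteq x}f(u)(D+1)^u\Big(\frac D{D+1}\Big)^x\Big(\frac1{D+1}\Big)^{u\setminus x}=D^x\hat f(x).$$

This proves (a).

By (a), exactness means that, after rescaling $f$, we have $\hat f(x)=\pi(x)/D^x$ for all $x\subseteq\mathcal E$. (Both sides vanish on invalid states.) By inclusion–exclusion, this system has the unique solution

$$f(u)=\sum_{A\subseteq\mathcal E\setminus u}(-1)^{|A|}\frac{\pi(u\cup A)}{D^{u\cup A}}.$$

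The solution vanishes on invalid states and equals (4) on valid ones. It is a formation weight exactly when it is nonnegative. In that case $P(F\supseteq A)=\hat f(x\cup A)/\hat f(x)=\rho_x(A)$, which proves (b). ∎

We record one consequence. If $x$, $A$ and $S$ are disjoint and $x\cup A$ is valid, inclusion–exclusion over subsets of $S$ gives

$$P(F\supseteq A,\ F\cap S=\varnothing)=\rho_x(A)\,Z(x\cup A,S).\tag{5}$$

#### 3.1.4 Derivation of the Time Step Condition

We prove the first part of Theorem 2. The induction is modeled on the one for the Lovász local lemma and the hard-core gas (Shearer, 1985; Scott and Sokal, 2005). We run it over all valid states simultaneously, so that it needs no assumption on the sign or order of the interactions.

We start with two identities. Terms with $a_d(x)=0$, for which $x+d$ is invalid, are omitted throughout. Splitting the sum according to whether $d\in A$ gives, for $d\notin x\cup S$,

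$$Z(x,S+d)=Z(x,S)-a_d(x)Z(x+d,S).\tag{6}$$

Locality gives

$$Z(x+d,S)=Z(x,S)\qquad\text{if }S\cap E_{W(x,d)}=\varnothing.\tag{7}$$

To see this, let $A\subseteq S$. If $x\cup A$ is valid, then $\rho_{x+d}(A)=\rho_x(A)\,a_d(x\cup A)/a_d(x)=\rho_x(A)$. Otherwise both quantities vanish.

Now define

$$q_i(x,S)=1-\frac{Z(x,S)}{Z(x,S\setminus E_i)},\qquad V_W(x,S)=\frac{Z(x,S)}{Z(x,S\setminus E_W)}.$$

If $W=\{j_1,\dots,j_l\}$, removing the blocks one at a time gives

$$V_W(x,S)=\prod_{h=1}^l\Big(1-q_{j_h}\big(x,\,S\setminus E_{\{j_1,\dots,j_{h-1}\}}\big)\Big).\tag{8}$$

Assume $\beta\le1$, with $\beta<1$ if $m=1$. We claim that for every valid $x$, every $S\subseteq\mathcal E\setminus x$ and every $i$,

$$Z(x,S)>0\qquad\text{and}\qquad0\le q_i(x,S)\le\beta/m.\tag{9}$$

We use induction on $|S|$. The case $S=\varnothing$ holds because $Z(x,\varnothing)=1$.

Let $S\ne\varnothing$, and let $E_i$ be any block that meets $S$. For $d\in S\cap E_i$ put

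$$S_d=(S\setminus E_i)\cup\{d'\in S\cap E_i:d'<d\}.$$

Repeated use of (6) gives

$$Z(x,S)=Z(x,S\setminus E_i)-\sum_{d\in S\cap E_i}a_d(x)Z(x+d,S_d).$$

Both $S_d$ and $S\setminus E_i$ are proper subsets of $S$, so the induction hypothesis applies to them and to their subsets. Write $W=W(x,d)$. Since $i\in W$, we have $S_d\setminus E_W=S\setminus E_W$. Using (7) for the first equality below,

$$Z(x+d,S_d)=V_W(x+d,S_d)\,Z(x,S\setminus E_W),$$

$$Z(x,S\setminus E_i)=V_{W\setminus\{i\}}(x,S\setminus E_i)\,Z(x,S\setminus E_W).$$

Dividing, we obtain the recursion

$$q_i(x,S)=\sum_{d\in S\cap E_i}a_d(x)\,\frac{V_W(x+d,S_d)}{V_{W\setminus\{i\}}(x,S\setminus E_i)}.\tag{10}$$

By (8) and the induction hypothesis, each numerator lies in $(0,1]$. Each denominator is a product of $m-1$ factors that are at least $c$. Hence

$$0\le q_i(x,S)\le\kappa/c^{m-1}=\beta/m<1.$$

At least one block meets $S$, so $Z(x,S)>0$. For a block that misses $S$ we then have $q_i(x,S)=0$. This proves (9).

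Taking $S=\mathcal E\setminus x$ gives $Z(x)>0$. In the remaining case $m=\beta=1$, multiply all durations by a factor greater than 1 and let it decrease to 1. Continuity gives $Z(x)\ge0$. In every case, Theorem 1(b) supplies the exact STERGM. ∎

#### 3.1.5 Sharpness of the Condition

We prove the second part of Theorem 2. For $m=1$, take a single free dyad with rate $\kappa'>1$, so that $Z(\varnothing)=1-\kappa'<0$.

For $m\ge2$ we use a softened matching model, in the spirit of Heilmann and Lieb (1972). Label the free dyads by the $m$-element subsets of $\{1,\dots,b\}$, and let $E_i$ consist of those whose label contains $i$. With a common duration $D$, put

$$\pi(x)\propto(aD)^{|x|}\gamma^{J(x)},\qquad a=\kappa'\Big/\binom{b-1}{m-1},\qquad0<\gamma\le1,$$

where $J(x)$ counts the pairs of edges of $x$ whose labels intersect. This model is $m$-local, with $W(x,d)$ the label of $d$. Its load is $\kappa'$, attained at the empty network. For $m=2$ and $b=n$ it is `edges + kstar(2)`.

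Let $z_k=Z(\varnothing,S)$, where $S$ is the set of dyads with labels inside $\{1,\dots,k\}$. If an exact STERGM exists, every $z_k$ is a probability by (5). Each $z_k$ is a polynomial in $\gamma$. It therefore suffices to show that, for large $b$, some $z_k$ is negative at $\gamma=0$.

At $\gamma=0$ only sets of pairwise disjoint labels contribute. Thus $z_0=\dots=z_{m-1}=1$ and

$$z_{k+1}=z_k-t_kz_{k+1-m},\qquad t_k=a\binom k{m-1},\qquad m-1\le k<b.$$

Suppose that no $z_k$ is negative. A first zero at an index $k<b$ would give $z_{k+1}<0$, so $z_k>0$ for all $k<b$. The ratios $v_k=z_k/z_{k-1}$ then lie in $(0,1]$ for $1\le k<b$, and

$$v_{k+1}=1-\frac{t_k}{v_kv_{k-1}\cdots v_{k-m+2}}.$$

Let $\epsilon=(\kappa'-\kappa_m)/2$ and fix an integer $L$. For large $b$, we have $t_k\ge\kappa_m+\epsilon$ whenever $b-L\le k\le b-2$. For such $k$, let $w_k$ be the largest of the $m-1$ ratios in the denominator. Since $\kappa_m\ge(1-w_k)w_k^{m-1}$,

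$$v_{k+1}\le1-\frac{\kappa_m+\epsilon}{w_k^{m-1}}\le w_k-\epsilon.$$

So $w_k$ is nonincreasing in this range, and falls by at least $\epsilon$ every $m-1$ steps. For $L$ large enough, this contradicts $w_k\in(0,1]$. ∎

#### 3.1.6 Exact Simulation

We prove Theorem 3. Dissolution is immediate, so only $F$ has to be drawn. We turn (10) into a procedure that flips coins without computing their biases. This combines Bernoulli factories (Keane and O'Brien, 1994) with recursive sampling in the style of Anand and Jerrum (2022).

Suppose we have a coin with heads probability $mq$. It yields two further coins.

- **Type I.** With probability $1/m$, flip the given coin and report the opposite result. Otherwise report heads. The heads probability is $1-q$, and the mean number of flips is $1/m$.
- **Type II.** Draw $N\ge0$ with $P(N=k)=cm^{-k}$. Flip the given coin $N$ times, and report heads if no flip is tails. The heads probability is $c\sum_kq^k=c/(1-q)$, and the mean number of flips is $1/(m-1)$.

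We define a coin $Q_i(x,S)$ with heads probability $mq_i(x,S)$ recursively, using fresh randomness in every call.

1. Select $d\in S\cap E_i$ with probability $a_d(x)/\kappa_m$. These probabilities sum to at most $\beta$. If no dyad is selected, report tails.
2. Flip a type I coin for each of the $m$ factors (8) of the numerator of the $d$ term in (10). Flip a type II coin for each of the $m-1$ factors of its denominator. Report heads if all are heads.

Every subcall uses a smaller set $S$, so the procedure terminates almost surely. By induction and (10), its heads probability is $q_i(x,S)c^{m-1}/\kappa_m=mq_i(x,S)$.

A call makes one scan, and its mean number of direct subcalls is at most

$$\beta\Big(m\cdot\frac1m+(m-1)\cdot\frac1{m-1}\Big)=2\beta.$$

By induction on $|S|$, its mean total number of scans is at most $1/(1-2\beta)$.

We now reveal $F$ one block at a time. We keep a pair $(u,S)$, initially $(x,\varnothing)$, which records that $F\supseteq u\setminus x$ and $F\cap S=\varnothing$. In a *round* in block $i$, let $U=E_i\setminus(u\cup S)$. For $d\in U$, let $S_d'=S\cup\{d'\in U:d'<d\}$ and $W=W(u,d)$. By (5), (7) and the inclusion $U\subseteq E_W$, the conditional probability that $d$ is the first element of $F\cap U$ is

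$$a_d(u)\frac{Z(u+d,S'_d)}{Z(u,S)}=\frac{a_d(u)}{c^m}\cdot V_W(u+d,S'_d)\cdot\frac{c^m}{V_W(u,S)}.\tag{11}$$

We select $d$ with probability $a_d(u)/c^m$. These probabilities sum to at most $\kappa/c^m=\beta/(m-1)\le1$. We accept $d$ if the $m$ type I coins for the second factor of (11) and the $m$ type II coins for the third all show heads.

On acceptance we replace $(u,S)$ by $(u+d,S'_d)$ and stay in the block. Otherwise we add $U$ to $S$ and move to the next block. Each round has the correct conditional distribution by (11), so the final $u\setminus x$ has the distribution of $F$.

Given the past, the mean number of scans in a round is at most

$$1+\frac\beta{m-1}\Big(1+\frac m{m-1}\Big)\frac1{1-2\beta}\le\frac{1+\beta}{1-2\beta}.$$

There are $b+|F|$ rounds, and $E|F|=\sum_{d\notin x}a_d(x)\le b\kappa$. Whether a round takes place is determined by the earlier rounds, so the mean total is at most $b(1+\kappa)(1+\beta)/(1-2\beta)$. Since $\kappa<1/8$ and $\beta<1/2$, this is less than $2b/(1-2\beta)$. ∎

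### 3.2 Behavior of the Approximations on Large Networks

#### 3.2.1 Errors in the Formation Model

Suppose $\pi$ is $m$-local with $m\ge2$ and $\beta\le1$. By (2) and (4), the formation log odds $\log\big(f(u+d)/f(u)\big)$ of the exact STERGM and of the new EDA differ by $\log\big(Z(u+d)/Z(u)\big)$. By (7), with $W=W(u,d)$,

$$\frac{Z(u+d)}{Z(u)}=\frac{V_W(u+d,\mathcal E\setminus(u+d))}{V_W(u,\mathcal E\setminus u)}.$$

By (8) and (9), both terms of this ratio lie in $[(1-\beta/m)^m,1]$. Hence

$$\Big|\log\frac{Z(u+d)}{Z(u)}\Big|\le-m\log(1-\beta/m)\le2\beta.$$

So the formation log odds of the new EDA are within $2\kappa/\kappa_m$ of the exact ones, for a network of any size.

#### 3.2.2 Errors in the Equilibrium

The equilibrium satisfies no such bound.

**Theorem 4.** *On undirected loopless networks with no further constraints, let*

$$\pi(x)\propto n^{-|x|}\prod_{i=1}^n\big(e^6+e^{-6}\,5^{\deg_i(x)}\big),$$

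*with a common duration $D$. For every $n$, the expected mean degree under $\pi$ is at most 13, and an exact STERGM exists if $D\ge100$. For every fixed $D>1$, the equilibrium expected mean degree under both the old and the new EDA exceeds 23 for all large $n$.*

The model is a Markov graph with conditional odds at most $25/n$. Thus $\kappa\le25/D$, and Theorem 2 gives the existence claim.

For $t\ge1$, let $\pi_t(x)\propto t^{|x|}\pi(x)$. Expanding the product over nodes writes $\pi_t$ as a mixture over $s\in\{-1,1\}^n$. Put

$$\sigma_i=3+2s_i,\qquad y_{ij}=t\sigma_i\sigma_j/n,\qquad\bar s=\frac1n\sum_is_i.$$

Given $s$, the edges are independent with odds $y_{ij}$. The conditional expected mean degree is then at most $t(3+2\bar s)^2$, and is within $\mathcal O(1/n)$ of that value. The mixing weight of $s$ is proportional to

$$e^{-6n\bar s}\prod_{i<j}(1+y_{ij})=\exp\Big(n\Big[\frac t2(3+2\bar s)^2-6\bar s\Big]+G_t(s)\Big),$$

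where

$$G_t(s)=-\frac t{2n}\sum_i\sigma_i^2+\sum_{i<j}\big(\log(1+y_{ij})-y_{ij}\big).$$

For fixed $t$, $G_t$ is bounded uniformly in $n$ and $s$. It is symmetric in the $s_i$ and decreasing in each, so it is a decreasing function of $\bar s$.

At $t=1$ the square bracket equals $9/2+2\bar s^2$, which is even. Hence $P(\bar s=v)\le P(\bar s=-v)$ for $v>0$, and so $E\bar s\le0$. The expected mean degree under $\pi$ is at most $9+12E\bar s+4E\bar s^2\le13$.

Now fix $t>1$. By Stirling's formula, $P(\bar s=v)\propto\exp\big(n\Phi_t(v)+\mathcal O(\log n)\big)$, where

$$\Phi_t(v)=H(v)+2v^2+\frac{t-1}2(3+2v)^2$$

and $H(v)$ is the entropy of a coin with bias $(1+v)/2$. We have $\Phi_t(v)>\Phi_t(-v)$ for $v>0$. Also $\Phi_t'(v)\ge4v-\operatorname{artanh}v>0$ on $(0,0.95]$. All maximizers of $\Phi_t$ therefore lie in $[0.95,1]$, and $P(\bar s>0.9)\to1$. The expected mean degree under $\pi_t$ has lower limit at least $4.8^2\,t=23.04\,t$.

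By Theorem 1(a), the EDA equilibrium is obtained from $\pi_t$ with $t=(D+1)/(D-\alpha)>1$, by keeping each edge with probability $D/(D+1)$. Its expected mean degree has lower limit at least $23.04\,D/(D-\alpha)>23$. ∎

#### 3.2.3 Interpretation

The EDA equilibrium raises the edges coefficient slightly and then thins the network. Near a phase transition, a slight rise can have a large effect that the thinning does not undo. The model in Theorem 4 was chosen to sit at such a transition. It shows that the convergence theorem of Klumb et al. cannot be made uniform in $n$, even for Markov graphs with bounded formation rates at each node.

### 3.3 Exactness without Locality

For nonlocal models, separability can force a small time step. Suppose the total number of edges is capped, and $u$ is one edge below the cap. Then $Z(u)=1-\sum_{d\notin u}a_d(u)$, so the formation rate of the whole network must be at most 1. If we give up separability, as $R$ does, a condition on single dyads is enough.

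**Theorem 5.** *Let $\pi$ have arbitrary terms, and suppose that $a_d(x)<1$ for all valid $x$ and all $d\notin x$. Then there is an irreducible, aperiodic, reversible chain with equilibrium $\pi$ in which, from every state, the edges dissolve independently with probabilities $1/D_d$.*

The construction starts from the field dynamics of Chen et al. (2021), which deletes elements independently and then resamples. That chain can restore a deleted edge at once, which would lengthen durations. We prevent this with an antithetic coupling.

Draw $X\sim\pi$, and obtain $K\subseteq X$ by deleting each edge $d$ independently with probability $1/D_d$. Given $K=z$, the set $X\setminus K$ has distribution $\psi_z(A)\propto\rho_z(A)$. Under $\psi_z$, let $p_d(A_{<d})$ be the probability that $d$ is present, given the set $A_{<d}$ of earlier dyads that are present. The hypothesis gives $\psi_z(A+d)<\psi_z(A)$ whenever $d\notin A$ and $\psi_z(A)>0$. Summing over the later dyads shows that $p_d<1/2$.

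Given $K=z$, take independent uniform variables $\xi_d$ on $[0,1]$. Build two sets in the order of the dyads outside $z$, by the rules

$$d\in A\iff\xi_d<p_d(A_{<d}),\qquad d\in B\iff1-\xi_d<p_d(B_{<d}).$$

Each set has distribution $\psi_z$. They are disjoint because $p_d<1/2$. They are exchangeable because replacing $\xi$ by $1-\xi$ swaps them.

We may therefore take $X=K\cup A$, and we put $Y=K\cup B$. The pair $(X,Y)$ is exchangeable with marginal $\pi$, so the conditional distribution of $Y$ given $X$ is reversible with respect to $\pi$. Since $X\cap Y=K$, dissolution has the required distribution.

If all $\xi_d$ are near $1/2$, then $A=B=\varnothing$, which gives aperiodicity. If $z+d$ is valid, $\xi_d$ is near 0, and the other variables are near $1/2$, then $A=\{d\}$ and $B=\varnothing$. Every single deletion thus has positive probability. By reversibility so does every valid single addition, and the chain is irreducible. ∎

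The bound 1 cannot be raised. In a stationary process, a dyad with edge probability $p$ must form as often as it dissolves, so $p/D_d\le1-p$. For a dyad-independent model this says $a_d\le1$.

## 4 Discussion

We have shown that a dyad-dependent ERGM and a set of geometric durations can be matched exactly in discrete time, under conditions that do not involve the size of the network. We now consider what these conditions mean in practice, and how the proofs relate to earlier work.

### 4.1 Time Steps for Common Terms

Take `edges + degree(1)` on an undirected network, with coefficients $\theta_1-\log n$ and $\theta_2$. The $-\log n$ is the size offset of Krivitsky et al. (2011). The conditional odds are at most $e^{\theta_1+2|\theta_2|}/n$, so an exact STERGM exists for every $n$ once

$$D\ge4e^{\theta_1+2|\theta_2|}.$$

For $\theta_1=0$ and $|\theta_2|\le1$, a duration of 30 steps suffices. By (3), the chain $R$ needs $D$ to be at least the largest valid edge count. On 1000 unconstrained nodes, that count is 499,500.

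Dyad-independent terms, degree terms, `triangle`, and upper bounds on degree are all 2-local for node blocks. The change statistic of `gwesp` depends only on dyads at the two endpoints and at their shared partners. With degrees bounded by $\Delta$, undirected models that include it are therefore $(\Delta+1)$-local. With fixed coefficients and the size offset, their conditional odds are $\mathcal O(1/n)$, so again one time step serves for all $n$.

### 4.2 Matching Target Statistics

When only the mean of $g$ has to be matched, Theorem 1(a) reduces the problem to a single ERGM fit. Let $\tilde g(u)$ be the mean of $g$ after $u$ is thinned as in that theorem. Suppose an ERGM $\nu$ is fitted so that the mean of $\tilde g$ equals the target. Then the STERGM with $f(u)=\nu(u)/(D+1)^u$ attains the target exactly.

With a common duration and no fixed edges, a count of (not necessarily induced) subgraphs with $k$ edges has $\tilde g=(D/(D+1))^kg$. For such terms, one multiplies each target by $(1+1/D)^k$, fits the ERGM, and subtracts $\log(D+1)$ from the edges coefficient. This requires no locality, only that the inflated targets can be fitted.

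### 4.3 Relation to Work on Lattice Gases

The quantity $Z$ is a partition function at negative activity. Hajek and Berger (1987) showed that independent noise can be split off from a Markov field of bounded degree, and Newman (1987) connected this with zeros of partition functions. Theorem 1 poses a similar question for thinning, on a dependence graph whose degree grows with $n$.

The exact formation set has Boltzmann factors as its inclusion probabilities. Point processes of this kind were constructed at low density by Ambartzumian and Sukiasian (1991), Kuna et al. (2007) and Frommer (2025).

For hard exclusion, the constants $\kappa_m$ are familiar from Heilmann and Lieb (1972) and Shearer (1985). Bencs and Buys (2025) and Neumann (2025) give zero-free regions for many-body interactions. Theorem 2 uses a different kind of hypothesis: it bounds only the summed conditional odds in a block, one state at a time, and it allows the neighborhoods to depend on the state.

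### 4.4 Outlook

Two questions remain open. First, the sampler of Section 3.1.6 is correct for all $\beta\le1$, but we have bounded its cost only for $\beta<1/2$. Second, the load is a maximum over all valid states, including very unlikely ones. A worst-case condition of some kind is unavoidable for exactness, since by Theorem 1(b) every $a_d(x)$ must be a probability. For terms with unbounded change statistics, such as `gwesp` without a degree bound, it would be useful to have an approximate version of Theorem 2 that involves only typical states.
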